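# Federated Random Reshuffling with Compressed Iterates: Square-Root and Cube-Root Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCRR-VR and its Shuffle-Once variant FedCSO-VR (Malinovsky & Richtárik, 2022) let each of $M$ clients run one local epoch and compress the resulting model against a learned shift. We ask how much compression $M$ clients can absorb in this way, and whether the answer depends on reshuffling. Let $\omega$ be the compression parameter and $K$ the order of the number of uncompressed epochs needed to halve the error. The known bound for both methods is $\omega+K+\omega K^2/M$ rounds. We prove that the optimally tuned worst-case complexity of FedCRR-VR is $\Theta(\omega+K+\omega K/\sqrt M)$. We also determine the complexity of FedCSO-VR. For long epochs on ill-conditioned problems it is $\Theta(\omega+K+\omega K/M^{1/3})$. Thus the quadratic dependence on $K$ can be removed, a linear speedup in $M$ is impossible, and reshuffling improves the speedup polynomially. The upper bounds hold for heterogeneous, smooth, strongly convex losses. They rest on a sector inequality for the mean reshuffled epoch, whose constant does not depend on the epoch length.

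## 1 Introduction

Federated training of a supervised model leads to the problem
$$\min_{x\in\mathbb R^d}\ \frac1{nM}\sum_{m=1}^M F_m(x),\qquad F_m(x)=\sum_{j=1}^n f_{m,j}(x),$$
in which client $m$ holds the $n$ losses $f_{m,j}$. We denote the solution by $x_*$. Messages to the server are expensive, so clients take many local steps and compress what they send.

**Compressed iterates.** Khaled & Richtárik (2019) studied gradient descent in which the model itself is compressed. Chraibi et al. (2019) added learned shifts, following Mishchenko et al. (2019), and treated general contractions. Malinovsky & Richtárik (2022) combined this mechanism with Federated Random Reshuffling (Mishchenko et al., 2021). In these analyses of shifted iterate compression, the cost of compression is quadratic in the contraction time. Shulgin & Richtárik (2022) remove the square for a single gradient step per round, using a stepsize of order $1/\mu$. That choice does not extend to local epochs, whose steps would become expansive.

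**Compressed updates.** Sadiev et al. (2022) compress the model update instead, and their method DIANA-NASTYA has a linear speedup in $M$. Other combinations of local training and compression achieve acceleration (Condat et al., 2026). Our lower bounds are specific to the two methods with compressed iterates. They show that the choice of what to compress changes the complexity.

**Random Reshuffling and Shuffle-Once.** The two sampling rules are known to have different noise terms (Safran & Shamir, 2020). With compressed iterates, however, they have identical published guarantees. The difference that we find appears even when all losses share a minimizer, so that there is no noise at the optimum.

**Techniques.** Our sector inequality is a relative of angle-boundedness (Baillon & Haddad, 1977). For products of orthogonal projections, a sector depending on the number of factors is known (Delyon & Delyon, 1999; Badea & Seifert, 2016). To remove this dependence we use the swap coupling of Nagaraj et al. (2019), developed for large stepsizes by Liu (2026) and Chen & Zhang (2026). We combine it with comparison against an earlier iterate, as in Shamir & Zhang (2013). Our instability criterion is a mean-square loop gain argument in the tradition of Willems & Blankenship (1971). Rotated quadratics also appear in the lower bounds of Kim et al. (2025).

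## 2 Contributions

For a local stepsize $\gamma$, smoothness constant $L$ and strong convexity constant $\mu$, put
$$\kappa=\frac L\mu,\qquad K=\frac1{\gamma\mu n},\qquad S=1+\gamma Ln,$$
$$G_{\rm RR}=\max\Big\{\frac MK,\ \sqrt M\Big\},\qquad G_{\rm SO}=\max\Big\{\frac MK,\ \sqrt{\frac MS},\ M^{1/3}\Big\}.$$
We show that the largest safe server stepsize $\eta\in(0,1]$ has order $\min\{1,G/\omega\}$, with the corresponding $G$. Reducing the error by a constant factor then takes $\Theta(\omega+K+\omega K/G)$ rounds.

**Square-root speedup with reshuffling.** The earlier analysis gives $G=M/K$, and we obtain $G_{\rm RR}$. To reach accuracy $\varepsilon$, both analyses take $K$ of order $\varepsilon^{-1/2}$. The compression term therefore improves from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$.

**Cube-root speedup with one shuffle.** For fixed permutations we obtain $G_{\rm SO}$. For example, let $\gamma=1/L$, $n\ge M^{1/3}$, $\kappa\ge2nM^{2/3}$ and $\omega\ge\sqrt M$. The earlier bound $\omega\kappa^2/(n^2M)$ becomes
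$$\frac{\omega\kappa}{n\sqrt M}\ \text{ for FedCRR-VR},\qquad \frac{\omega\kappa}{nM^{1/3}}\ \text{ for FedCSO-VR}.$$

**Matching lower bounds.** No constant shift and server stepsizes improve these rates. The hard problems are quadratic, and the compressor can be random sparsification.

*Table 1: Rounds per constant-factor reduction of the error, up to constants.*

| Method | Compresses | Analysis | Rounds | Matching lower bound |
|---|---|---|---|---|
| FedCRR-VR, FedCSO-VR | model | Malinovsky & Richtárik (2022) | $\omega+K+\omega K^2/M$ | – |
| FedCRR-VR | model | Theorem 1 ⁽¹⁾ | $\omega+K+\omega K/\sqrt M$ | Theorem 4 |
| FedCSO-VR | model | Theorem 2 | $\omega+K+\omega K/G_{\rm SO}$ | Theorem 4 |
| DIANA-NASTYA | update | Sadiev et al. (2022) ⁽²⁾ | $\omega+\kappa+\omega\kappa/M$ | – |
| DIANA-NASTYA | update | Proposition 1 | $\omega+K+\omega K/M$ | – |

⁽¹⁾ If $M/K>\sqrt M$, the term $\omega$ dominates both $\omega K/G_{\rm RR}$ and $\omega K/\sqrt M$.
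⁽²⁾ This analysis needs $\gamma\le1/(16Ln)$, but assumes strong convexity only of the global objective.

## 3 Preliminaries

### 3.1 Smoothness and strong convexity

**Assumption 1.** Every $f_{m,j}$ is $L$-smooth and $\mu$-strongly convex, and $0<\gamma\le\min\{1/L,\,1/(2\mu n)\}$.

The second restriction on $\gamma$ says that $K\ge2$. At $K=2$ our bounds are already $O(1+\omega)$. We measure heterogeneity and sampling noise by
$$\Delta^2=\frac1M\sum_m\Delta_m^2,\qquad \Delta_m^2=\|\nabla F_m(x_*)\|^2+n\sigma_m^2,\qquad \sigma_m^2=\frac1n\sum_j\Big\|\nabla f_{m,j}(x_*)-\frac1n\nabla F_m(x_*)\Big\|^2 .$$

### 3.2 Compression operator

**Assumption 2.** For all $x$, $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$. Each call uses fresh independent randomness.

The Bernoulli compressor returns $(1+\omega)x$ with probability $1/(1+\omega)$, and zero otherwise. Rand-$k$ keeps $k$ uniformly chosen coordinates and multiplies them by $d/k$, so that $\omega=d/k-1$.

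### 3.3 Random Reshuffling and Shuffle-Once

**Algorithm 1** (FedCRR-VR and FedCSO-VR; Malinovsky & Richtárik, 2022). The inputs are $x_0$, shifts $h_{0,m}$ and stepsizes $\gamma,\alpha,\eta$. Round $t$ has three steps.

1. Client $m$ sets $x^0_{t,m}=x_t$ and computes $x^{i+1}_{t,m}=x^i_{t,m}-\gamma\nabla f_{m,\pi_{i,m}}(x^i_{t,m})$ for $i=0,\dots,n-1$.
2. It sends $q_{t,m}=\mathcal C(x^n_{t,m}-h_{t,m})$ and sets $h_{t+1,m}=h_{t,m}+\alpha q_{t,m}$.
3. The server sets $x_{t+1}=(1-\eta)x_t+\frac\eta M\sum_m(q_{t,m}+h_{t,m})$.

The permutations are uniform and independent across clients. FedCRR-VR redraws them in every round, and FedCSO-VR draws them once. We write $T_m$ for the epoch map $x_t\mapsto x^n_{t,m}$.

### 3.4 Centered reformulation

For FedCRR-VR, let $\hat x=x_*$, $\hat h_m=x_*-\gamma\nabla F_m(x_*)$ and $B=2n\gamma^3L\Delta^2$.

For FedCSO-VR we condition on the permutations. The map $\frac1M\sum_mT_m$ is a contraction. Let $\hat x$ be its fixed point, $\hat h_m=T_m(\hat x)$ and $B=0$.

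In both cases $\frac1M\sum_m\hat h_m=\hat x$. Define the residuals and the *dissipation* $\mathcal E$ by
$$r_m(x)=x-\big(T_m(\hat x+x)-\hat h_m\big),\qquad \mathsf r(x)=\frac1M\sum_m\mathbb E\,r_m(x),\qquad \mathcal E(x)=2\langle\mathsf r(x),x\rangle+B .$$

**Definition 1.** The epochs satisfy the *sector inequality* with constant $A\ge1$ if
$$\langle\mathsf r(x),x'\rangle\le A\big(\mathcal E(x)+\mathcal E(x')\big)\quad\text{for all }x,x'. \tag{1}$$

We prove (1) with $A=250$ for Random Reshuffling and with $A=2S$ for fixed permutations. The theorems use the notation
$$c=10^{-5},\qquad\beta=\frac\eta\alpha,\qquad\theta=\min\Big\{\frac\alpha4,\frac\eta{8K}\Big\},$$
$$\Psi_0=\Big(1+\frac{306\beta^2}M\Big)\Big(\|x_0-\hat x\|^2+\frac1M\sum_m\|h_{0,m}-\hat h_m\|^2\Big).$$
We have not optimized the constants.

## 4 Compressed Iterates with Random Reshuffling

We begin with an informal explanation of the square root. A shift lags about $\omega$ rounds behind the model. Noise of variance $v$ per round moves the model by a squared distance $\omega v$ during that time. Compressing this displacement creates new noise of variance $(\eta^2\omega/M)\,\omega v$. This feedback is stable when $\omega\eta\lesssim\sqrt M$. The sector inequality is what guarantees that the model moves no faster than such a random walk.

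**Theorem 1.** Let Assumptions 1 and 2 hold, $0<\alpha\le1/(\omega+1)$ and $0<\eta\le\min\{1/2,\,c\,\alpha G_{\rm RR}\}$. Then FedCRR-VR satisfies
$$\mathbb E\|x_T-x_*\|^2\le(1-\theta)^T\Psi_0+16\,\kappa\gamma^2\Delta^2\max\Big\{1,\frac\beta{2K}\Big\}.$$

For $\eta\le\alpha K$, the neighborhood does not depend on the compressor. Substituting the following parameters gives the complexity.

**Corollary 1.** Take $\gamma=\min\{1/L,\,1/(2\mu n),\,\sqrt{\varepsilon/(32\kappa)}/\Delta\}$, $\alpha=1/(\omega+1)$ and $\eta=\min\{1/2,\,\alpha K,\,c\alpha\sqrt M\}$. Then $\mathbb E\|x_t-x_*\|^2\le\varepsilon$ for all $t\ge T$, where
$$T=\tilde{\mathcal O}\left(\omega+\Big(1+\frac\omega{\sqrt M}\Big)\Big(1+\frac\kappa n+\frac{\sqrt\kappa\,\Delta}{\mu n\sqrt\varepsilon}\Big)\right).$$

Up to constants, both statements remain true if the components are only convex and $L$-smooth and each $F_m/n$ is $\mu$-strongly convex (Section C.2).

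For comparison, the same proof covers compressed updates. Replace the message by $q_{t,m}=\mathcal C(x^n_{t,m}-x_t-h_{t,m})$ and the server step by $x_{t+1}=x_t+\frac\eta M\sum_m(q_{t,m}+h_{t,m})$. Up to scaling, this is DIANA-NASTYA.

**Proposition 1.** For this method, Theorem 1 holds with $M$ in place of $G_{\rm RR}$, and with $h_{0,m}+\hat x$ in place of $h_{0,m}$ in $\Psi_0$.

## 5 Compressed Iterates with Shuffle-Once

A fixed sequence of gradient steps can rotate a plane while barely contracting it. Compression noise then turns into lasting motion, which the shifts must follow. This lowers the admissible server stepsize.

**Theorem 2.** Let Assumptions 1 and 2 hold, $0<\alpha\le1/(\omega+1)$ and $0<\eta\le\min\{1/2,\,c\,\alpha G_{\rm SO}\}$. For every choice of the permutations, FedCSO-VR satisfies
$$\mathbb E\|x_T-\hat x\|^2\le(1-\theta)^T\Psi_0 .$$
For uniformly random permutations, $\mathbb E\|\hat x-x_*\|^2\le2\kappa\gamma^2\Delta^2$.

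The method therefore converges linearly to exactly the limit of its uncompressed version.

**Corollary 2.** Corollary 1 holds for FedCSO-VR with $\sqrt M$ replaced by $\max\{\sqrt{M/S},\,M^{1/3}\}$.

The two sampling rules differ only when $\gamma Ln\gg1$. On quadratics, a typical shuffle also loses nothing unless the dimension is very large.

**Theorem 3.** Suppose in addition that all $f_{m,j}$ are quadratic. With probability at least $1-d\,e^{-\sqrt M/40}$ over the permutations, the first bound of Theorem 2 holds with $G_{\rm RR}$ in place of $G_{\rm SO}$.

## 6 Lower Bounds

**Theorem 4.** Let $M\ge2$ and $d\ge4$, and let $\gamma$ be as in Assumption 1. Let $\mathcal C$ be Bernoulli or Rand-$k$ with $\omega>0$. Fix any $\alpha>0$ and $\eta\in(0,1]$. Consider either FedCRR-VR with $G=G_{\rm RR}$, or FedCSO-VR with any prescribed permutations and $G=G_{\rm SO}$.

There is a quadratic problem satisfying Assumption 1, with all components minimized at $x_*=0$, and there is a starting point with zero shifts, such that:

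1. If $\omega\eta\ge10^4G$, then $\mathbb E\|x_t\|^2$ grows exponentially.
2. In all cases,
$$\liminf_{t\to\infty}\big(\mathbb E\|x_t\|^2\big)^{1/t}\ge\exp\Big(-\frac{12\cdot10^4}{\omega+K+\omega K/G}\Big).$$

If $d\ge4(n!)^M$, a single problem has these properties for all choices of the fixed permutations at once.

Every tuple of permutations has positive probability, so the bound for FedCSO-VR also holds in unconditional expectation in dimension four. The last sentence of the theorem shows that excluding rare permutations cannot give a better dimension-free guarantee. By Theorem 3, a quadratic example that separates the two methods for typical permutations needs dimension $e^{\Omega(\sqrt M)}$.

**Corollary 3.** Let $M$ be even, $n\ge2$ and $\kappa\ge2$, with $d$ and $\mathcal C$ as in Theorem 4. There are a problem and a starting point, independent of $\omega$ and $\varepsilon$, with the following property for all sufficiently small $\varepsilon$. If FedCRR-VR with $\gamma\le1/L$, $\alpha>0$ and $\eta\in(0,1]$ has $\mathbb E\|x_t-x_*\|^2\le\varepsilon$ for all $t\ge T$, then
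$$T=\Omega\left(\Big(1+\frac\omega{\sqrt M}\Big)\frac{\log(1/\varepsilon)}{\mu n^2\sqrt\varepsilon}\right).$$

The joint dependence on $\omega$, $M$ and $\varepsilon$ in Corollary 1 is therefore optimal. In particular, the $\varepsilon^{-1/2}$ term in Corollary 2 of Malinovsky & Richtárik (2022), which is stated without a factor depending on $\omega$, needs such a factor.

## 7 Conclusion

We determined the worst-case linear rates of FedCRR-VR and FedCSO-VR up to absolute constants. On ill-conditioned problems with long epochs, $M$ clients divide the cost of compression by $M$ when they compress updates. When they compress models, they divide it by $\sqrt M$ with reshuffling and by $M^{1/3}$ with a fixed order. Our lower bounds concern mean-square error and constant stepsizes. Stepsize schedules remain open, as does the behavior of a typical single shuffle on non-quadratic problems of moderate dimension.

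## References

- Badea, C. and Seifert, D. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 2016.
- Baillon, J.-B. and Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, 1977.
- Chen, Z. and Zhang, Z. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- Chraibi, S., Khaled, A., Kovalev, D., Richtárik, P., Salim, A., and Takáč, M. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
- Condat, L., Maranjyan, A., and Richtárik, P. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- Delyon, B. and Delyon, F. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 1999.
- Khaled, A. and Richtárik, P. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
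- Kim, Y., Cha, J., and Yun, C. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.
- Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
- Malinovsky, G. and Richtárik, P. Federated random reshuffling with compression and variance reduction. arXiv:2205.03914, 2022.
- Mishchenko, K., Gorbunov, E., Takáč, M., and Richtárik, P. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- Mishchenko, K., Khaled, A., and Richtárik, P. Proximal and federated random reshuffling. arXiv:2102.06704, 2021.
- Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.
- Sadiev, A., Malinovsky, G., Gorbunov, E., Sokolov, I., Khaled, A., Burlachenko, K., and Richtárik, P. Federated optimization algorithms with random reshuffling and gradient compression. arXiv:2206.07021, 2022.
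- Safran, I. and Shamir, O. How good is SGD with random shuffling? *COLT*, 2020.
- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- Shulgin, E. and Richtárik, P. Shifted compression framework: Generalizations and improvements. *UAI*, 2022.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Willems, J. C. and Blankenship, G. L. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automat. Control*, 1971.

# Supplementary materials

## A Basic Facts

**Fact 1.** Let $\phi$ be convex and $L$-smooth with $\min\phi=\phi(0)=0$. Then
$$\|\nabla\phi(x)\|^2\le2L\phi(x),\qquad\|\nabla\phi(x)\|^2\le L\langle\nabla\phi(x),x\rangle,$$
$$\phi(x)\le\langle\nabla\phi(x),x\rangle,\qquad\phi(x+y)\le2\phi(x)+L\|y\|^2 .$$
A gradient step of size $\gamma\le1/L$ on a convex $L$-smooth function is nonexpansive.

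**Fact 2** (Mishchenko et al., 2020, Lemma 1). The sum of $i$ vectors drawn without replacement from $n\ge2$ vectors of variance $\sigma^2$ has variance $\frac{i(n-i)}{n-1}\sigma^2\le n\sigma^2$.

**Fact 3.** Fix $T$ and write $[Y]=\sum_{t<T}(1-\theta)^{T-1-t}Y_t$. If $Y_{t+1}\le(1-\rho)Y_t+Z_t$, then unrolling gives
$$Y_T+(\rho-\theta)[Y]\le(1-\theta)^TY_0+[Z].$$

**Fact 4** (Tropp, 2012, Theorem 1.1). Let $Y_m$ be independent symmetric $d\times d$ matrices with $0\preceq Y_m\preceq RI$ and $\sum_m\mathbb EY_m=I$. Then $\sum_mY_m\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

## B General lemmas

We fix a client and omit its index. An epoch started at $\hat x+x$ can be written as
$$z^0=x,\qquad z^{i+1}=z^i-\gamma g_i,\qquad g_i=\nabla\phi_{\pi_i}(y^i),\qquad y^i=z^i+s^i,\qquad r(x)=x-z^n .$$
Here $\phi_j$ and $s^i$ are defined through the Bregman divergence $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

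- **Reshuffling.** Take $\phi_j(y)=D_{f_j}(x_*+y,x_*)$ and $s^i=-\gamma\sum_{l<i}\nabla f_{\pi_l}(x_*)$, as in Mishchenko et al. (2020). The actual local iterate is $x_*+y^i$.
- **Fixed order.** Let $\hat x^i$ be the local trajectory from $\hat x$. Take $\phi_{\pi_i}(y)=D_{f_{\pi_i}}(\hat x^i+y,\hat x^i)$ and $s^i=0$.

In both cases each $\phi_j$ is $\mu$-strongly convex and satisfies Fact 1. With sums over $0\le i<n$, put
$$\nu_i=\langle g_i,y^i\rangle,\qquad Q=\gamma\sum_i\nu_i,\qquad b=2\gamma L\sum_i\|s^i\|^2,\qquad\mathsf e(x)=2\langle r(x),x\rangle+b .$$
Let $\Phi=\gamma\sum_j\phi_j$, and let $\operatorname{Env}(x)=\min_v\{\Phi(v)+\frac12\|x-v\|^2\}$ be its Moreau envelope.

### B.1 One epoch in any order

**Lemma 1.** For every permutation and all $x,x'$, with $r=r(x)$:

- (a) $\mathsf e(x)\ge\|r\|^2+\|x\|^2/(2K)+b/2$.
- (b) $\mathsf e(x)\ge\|r\|^2+Q/2$.
- (c) $\langle r,x'\rangle\le2\mathsf e(x)+\operatorname{Env}(x')$.
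- (d) $\operatorname{Env}(x)\le\|r\|^2+5\Phi(z^j)+b$ for every $0\le j<n$.

*Proof.* For any $v$, strong convexity gives
$$\langle g_i,z^i-v\rangle\ge\phi_{\pi_i}(y^i)-\phi_{\pi_i}(v+s^i)+\tfrac\mu2\|z^i-v\|^2.$$
Since $\gamma^2\|g_i\|^2\le2\gamma\phi_{\pi_i}(y^i)$, we get
$$\|z^{i+1}-v\|^2\le(1-\gamma\mu)\|z^i-v\|^2+2\gamma\phi_{\pi_i}(v+s^i). \tag{2}$$
We also have the identity
$$\mathsf e(x)=\|r\|^2+\|x\|^2-\|z^n\|^2+b. \tag{3}$$

(a) Taking $v=0$ in (2) gives $\|z^n\|^2\le e^{-1/K}\|x\|^2+b/2$. Use $e^{-1/K}\le1-1/(2K)$ and (3).

(b) We have $\|g_i\|^2\le L\nu_i$ and $2\langle g_i,s^i\rangle\le\|g_i\|^2/(2L)+2L\|s^i\|^2$. Hence
$$\|z^{i+1}\|^2-\|z^i\|^2=-2\gamma\nu_i+2\gamma\langle g_i,s^i\rangle+\gamma^2\|g_i\|^2\le-\tfrac\gamma2\nu_i+2\gamma L\|s^i\|^2 .$$
Sum over $i$ and use (3).

(c) Convexity and $\phi_{\pi_i}\ge0$ give $\langle g_i,v\rangle\le\nu_i+\phi_{\pi_i}(v)$. Therefore
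$$\langle r,x'\rangle=\langle r,v\rangle+\langle r,x'-v\rangle\le Q+\Phi(v)+\tfrac12\|r\|^2+\tfrac12\|x'-v\|^2.$$
Minimize over $v$ and use (b).

(d) Sum (2) over $i\ge j$ with $v=z^j$. By Fact 1, $\|z^n-z^j\|^2\le4\Phi(z^j)+b$. Finally,
$$\operatorname{Env}(x)\le\Phi(z^j)+\tfrac12\|x-z^j\|^2\le\Phi(z^j)+\|r\|^2+\|z^n-z^j\|^2.\qquad\square$$

Under reshuffling, Fact 2 gives $\mathbb E\|s^i\|^2\le\gamma^2\Delta_m^2$, so $\mathbb Eb\le B_m:=2n\gamma^3L\Delta_m^2$. Averaging (a) over permutations and clients shows that, for both methods,
$$\frac1M\sum_m\mathbb E\|r_m(x)\|^2\le\mathcal E(x),\qquad\|x\|^2\le2K\mathcal E(x),\qquad B\le2\mathcal E(x). \tag{4}$$

### B.2 The sector inequality for a fixed order

**Lemma 2.** For fixed permutations, (1) holds with $A=2S$.

*Proof.* Mark the quantities of the trajectory from $x'$ by primes. Then
$$\langle r(x),x'\rangle=\gamma\sum_i\langle g_i,z'^i\rangle+\gamma\sum_i\langle g_i,x'-z'^i\rangle .$$
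Since $\langle g_i,z'^i\rangle\le\nu_i+\phi_{\pi_i}(z'^i)\le\nu_i+\nu_i'$, the first term is at most $Q+Q'$. The second is at most
$$\Big(\gamma\sum_i\|g_i\|\Big)\Big(\gamma\sum_i\|g_i'\|\Big)\le\gamma Ln\sqrt{QQ'}.$$
By Lemma 1(b), the total is at most $(2+\gamma Ln)(\mathsf e(x)+\mathsf e(x'))$. Average over clients. $\square$

### B.3 The sector inequality for Random Reshuffling

**Lemma 3.** For a uniform permutation, let $\mathcal E_m(x)=2\mathbb E\langle r(x),x\rangle+B_m$. Then $\operatorname{Env}(x)\le250\,\mathcal E_m(x)$. Consequently, (1) holds with $A=250$.

*Proof.* We first show that for all $0\le i,j<n$,
$$\mathbb E\phi_{\pi_i}(y^j)\le2\mathbb E\nu_j+8\mathbb E\nu_i+8\gamma^2L\sigma_m^2. \tag{5}$$
If $i\ge j$, then $\pi_i$ and $\pi_j$ have the same law given $\pi_0,\dots,\pi_{j-1}$. The left side then equals $\mathbb E\phi_{\pi_j}(y^j)\le\mathbb E\nu_j$.

If $i<j$, let $\tilde y$ be the trajectory with positions $i$ and $j$ exchanged. The two trajectories agree up to time $i$, and they use the same nonexpansive steps at positions $i+1,\dots,j-1$. Thus
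$$\|y^j-\tilde y^j\|\le\gamma\|\nabla\phi_{\pi_i}(y^i)-\nabla\phi_{\pi_j}(y^i)\|+\gamma\|\nabla f_{\pi_i}(x_*)-\nabla f_{\pi_j}(x_*)\| .$$
Both gradients in the first norm have second moment at most $L\,\mathbb E\nu_i$. Hence
$$\mathbb E\|y^j-\tilde y^j\|^2\le8\gamma^2(L\,\mathbb E\nu_i+\sigma_m^2).$$
By Fact 1, $\phi_{\pi_i}(y^j)\le2\phi_{\pi_i}(\tilde y^j)+L\|y^j-\tilde y^j\|^2$. The pair $(\pi_i,\tilde y^j)$ has the law of $(\pi_j,y^j)$, and $\gamma L\le1$. This proves (5).

Multiply (5) by $\gamma/n$ and sum over $i$ and $j$:
$$\frac1n\sum_j\mathbb E\Phi(y^j)\le10\,\mathbb EQ+8n\gamma^3L\sigma_m^2\le10\,\mathbb EQ+2B_m .$$
The last step holds for $n\ge2$ by the definition of $B_m$, and for $n=1$ because $\sigma_m=0$.

Fact 1 also gives $\Phi(z^j)\le2\Phi(y^j)+\gamma Ln\|s^j\|^2$. Therefore $\frac1n\sum_j\mathbb E\Phi(z^j)\le20\,\mathbb EQ+\frac92B_m$. Averaging Lemma 1(d) over $j$ yields
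$$\operatorname{Env}(x)\le\mathbb E\|r\|^2+100\,\mathbb EQ+24B_m .$$
Lemma 1(b) bounds the first two terms by $200\,\mathcal E_m(x)$, and Lemma 1(a) gives $B_m\le2\mathcal E_m(x)$. This proves the first claim. For the second, take expectations in Lemma 1(c) and average over clients. $\square$

## C Analysis of Algorithm 1: upper bounds

### C.1 The main estimate

**Lemma 4.** Suppose that (1) and (4) hold, $\alpha\le1/(\omega+1)$, $\eta\le1/2$, and
$$\beta\le c_1\max\{M/K,\ M^{1/3},\ \sqrt{M/A}\},\qquad c_1=1/3000.$$
Then $\mathbb E\|x_T-\hat x\|^2\le(1-\theta)^T\Psi_0+\eta B/\theta$.

*Proof.* In this proof, $x_t$ and $h_{t,m}$ stand for $x_t-\hat x$ and $h_{t,m}-\hat h_m$. Let $r_{t,m}=r_m(x_t)$, let $\xi_{t,m}$ be the compression error, and let bars denote averages over clients. The algorithm reads
$$x_{t+1}=x_t-\eta\bar r_t+\eta\bar\xi_t,\qquad h_{t+1,m}=h_{t,m}+\alpha(x_t-r_{t,m}-h_{t,m}+\xi_{t,m}).$$
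Introduce the moving average $u_0=0$, $u_{t+1}=(1-\alpha)u_t+\alpha x_t$. Set $p_t=x_t-u_t$ and $w_{t,m}=h_{t,m}-u_t$. The vector being compressed is $p_t-w_{t,m}-r_{t,m}$, and
$$p_{t+1}=(1-\alpha)p_t-\eta\bar r_t+\eta\bar\xi_t,\qquad w_{t+1,m}=(1-\alpha)w_{t,m}-\alpha r_{t,m}+\alpha\xi_{t,m}.$$
Let $X_t,P_t,N_t$ be the second moments of $x_t,p_t,\bar\xi_t$. Put
$$W_t=\frac1M\sum_m\mathbb E\|w_{t,m}\|^2,\qquad\mathcal E_t=\mathbb E\,\mathcal E(x_t),\qquad\Gamma=(1-\theta)^T(X_0+W_0).$$
Note that $P_0=X_0$.

**The model.** By (4) and $\eta\le1/2$,
$$X_{t+1}\le X_t-\eta(\mathcal E_t-B)+\eta^2\mathcal E_t+\eta^2N_t\le\Big(1-\frac\eta{8K}\Big)X_t-\frac\eta4\mathcal E_t+\eta B+\eta^2N_t .$$
Fact 3 gives $X_T\le\Gamma-\frac\eta4[\mathcal E]+\eta B/\theta+\eta^2[N]$. It therefore suffices to prove
$$\eta^2[N]\le\frac\eta4[\mathcal E]+\frac{306\beta^2}M\Gamma. \tag{6}$$

**The shifts.** Condition on everything before the compression in round $t$, and drop indices. Since $\alpha\omega\le1-\alpha$,
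$$\mathbb E\|w^+\|^2\le(1-\alpha)\|w\|^2+\alpha\|r\|^2+\alpha(1-\alpha)\big(\|p-w-r\|^2-\|w+r\|^2\big).$$
The last bracket equals $\|p\|^2-2\langle p,w+r\rangle$, which is at most $4\|p\|^2+\frac12\|w\|^2+\|r\|^2$. Hence
$$W_{t+1}\le(1-\alpha/2)W_t+2\alpha\mathcal E_t+4\alpha P_t,$$
and Fact 3 gives $[W]\le4\Gamma/\alpha+8[\mathcal E]+16[P]$.

Independence of the compressors gives $N_t\le\frac{3\omega}M(P_t+W_t+\mathcal E_t)$. Using $\omega\le1/\alpha$, we conclude that
$$[N]\le\frac{51}{\alpha M}\Big([P]+[\mathcal E]+\frac\Gamma\alpha\Big). \tag{7}$$

**The lag.** It remains to bound $[P]$. There are three cases.

*Case 1: $\beta\le c_1M/K$.* By convexity, $\mathbb E\|u_{t+1}\|^2\le(1-\alpha)\mathbb E\|u_t\|^2+\alpha X_t$. Fact 3 gives $[\mathbb E\|u\|^2]\le2[X]$. Thus $[P]\le6[X]\le12K[\mathcal E]$. Now (7) implies (6), because $51\cdot13\,c_1\le1/4$.

*Case 2: $\beta\le c_1M^{1/3}$.* Convexity of the squared norm gives
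$$P_{t+1}\le(1-\alpha)P_t+\frac{\eta^2}\alpha\mathcal E_t+\eta^2N_t.$$
By Fact 3,
$$[P]\le\frac{2\Gamma}\alpha+D[\mathcal E]+2\alpha\beta^2[N] \tag{8}$$
with $D=2\beta^2$.

*Case 3: $\beta\le c_1\sqrt{M/A}$.* Expanding the square gives
$$P_{t+1}\le(1-\alpha)P_t+2\eta(1-\alpha)\,\mathbb E\langle\mathsf r(x_t),u_t-x_t\rangle+\eta^2\mathcal E_t+\eta^2N_t. \tag{9}$$
We have $u_t=\sum_{s<t}\alpha(1-\alpha)^{t-1-s}x_s$, with weights of total mass at most one. Applying (1) to each pair $(x_t,x_s)$ yields
$$\mathbb E\langle\mathsf r(x_t),u_t\rangle\le A(\mathcal E_t+\Lambda_t),\qquad\Lambda_t=\sum_{s<t}\alpha(1-\alpha)^{t-1-s}\mathcal E_s .$$
Fact 3 gives $[\Lambda]\le2[\mathcal E]$. Also $-2\langle\mathsf r(x),x\rangle=B-\mathcal E(x)\le\mathcal E(x)$ by (4). The two middle terms of (9) therefore have discounted sum at most $8A\eta[\mathcal E]$. This gives (8) with $D=16A\beta$.

In Cases 2 and 3 we have $102\beta^2/M\le1/2$. Substituting (8) into (7) and rearranging gives
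$$\eta^2[N]\le\frac{102\,\beta(D+1)}M\,\eta[\mathcal E]+\frac{306\beta^2}M\Gamma .$$
In both cases $\beta(D+1)/M\le2c_1$, so (6) follows. $\square$

### C.2 Proofs of Theorems 1 and 2 and Proposition 1

*Theorem 1.* Apply Lemma 4 with $A=250$. Since $KB=2\kappa\gamma^2\Delta^2$, the term $\eta B/\theta=\max\{4\beta,8K\}B$ is the stated neighborhood.

Now suppose that the components are only convex and each $F_m/n$ is $\mu$-strongly convex. The only loss in Lemma 1 is the term $\|x\|^2/(2K)$ in (a), which Lemma 3 does not use. Moreover, $\Phi(v)\ge\|v\|^2/(2K)$ implies $\operatorname{Env}(x)\ge\|x\|^2/(2K+2)\ge\|x\|^2/(3K)$. Lemma 3 then restores (4) with $375K$ in place of $K$. $\square$

*Theorem 2.* Apply Lemma 4 with $A=2S$ and $B=0$. For the last claim, use Lemma 1(a) with the centering at $x_*$ and with $x=\hat x-x_*$. At this point the residuals average to zero over clients. Hence $\|\hat x-x_*\|^2\le K\bar b$, where $\bar b$ is the average of $b$ over clients. Its expectation is at most $KB$ with $B=2n\gamma^3L\Delta^2$. $\square$

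*Proposition 1.* Set $w_{t,m}=h_{t,m}+\hat x-\hat h_m$. The recursions for the centered model and for $w_{t,m}$ are those of Lemma 4, and the vector being compressed is $-w_{t,m}-r_{t,m}$. Thus (7) holds without the term $[P]$, which gives (6) whenever $\beta\le cM$. $\square$

### C.3 Proof of Theorem 3

For quadratics, $\phi_j(y)=\frac12y^\top\nabla^2f_{m,j}\,y$ regardless of the centering. Hence $r_m(x)=R_mx$, where $R_m$ depends only on the permutation of client $m$ and $\|I-R_m\|\le1$.

Put $Z_m=R_m+R_m^\top+M^{-1/2}I$ and $\Sigma=\sum_m\mathbb EZ_m$. Then $0\preceq Z_m\preceq5I$ and $\Sigma\succeq\sqrt M\,I$. Apply Fact 4 to $\Sigma^{-1/2}Z_m\Sigma^{-1/2}$. With probability at least $1-de^{-\sqrt M/40}$ we have $\sum_mZ_m\succeq\Sigma/2$. Fix permutations in this event.

Lemma 3, applied to the losses $\phi_j$ themselves (for which $B_m=0$), gives
$$\frac1M\sum_m\operatorname{Env}_m(x)\le\frac{250}Mx^\top\Sigma x\le500\Big(\mathcal E(x)+\frac{\|x\|^2}{\sqrt M}\Big).$$
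By Lemma 1(c),
$$-\langle\mathsf r(x_t),p_t\rangle\le2\mathcal E(x_t)+500\,\mathcal E(p_t)+500\|p_t\|^2/\sqrt M.$$
Here $\mathcal E$ is a nonnegative quadratic form, so $\mathbb E\,\mathcal E(p_t)\le2\mathcal E_t+2\Lambda_t$.

If $\beta\le c\sqrt M$, then (9) becomes
$$P_{t+1}\le(1-3\alpha/4)P_t+\eta(2005\,\mathcal E_t+2000\,\Lambda_t)+\eta^2N_t .$$
This gives (8) with $D=16A\beta$ and $A=1000$. Since $c\le c_1/\sqrt{1000}$, the proof of Lemma 4 goes through. If instead $\beta\le cM/K$, Case 1 applies. $\square$

## D Analysis of Algorithm 1: lower bounds

In this section $\mathrm i$ is the imaginary unit and a star denotes the conjugate transpose.

### D.1 An instability criterion

Suppose that a real-linear map $\ell:\mathbb R^d\to\mathbb C$ and a number $\lambda$ with $1/4\le|\lambda|<1$ satisfy, for all $x$ and $m$,
$$|\ell(x)|\le\|x\|,\qquad\ell(T_m(x))=\lambda\ell(x),\qquad\mathbb E|\ell(\mathcal C(x)-x)|^2\ge\frac\omega3|\ell(x)|^2. \tag{10}$$
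Start from $\ell(x_0)=1$ and zero shifts. Put $z=1-\lambda$ and $\chi=\omega\eta$.

**Lemma 5.** Let $M\ge2$, $\alpha>0$ and $\eta\in(0,1]$.

- (a) $\liminf_t(\mathbb E\|x_t\|^2)^{1/t}\ge e^{-6/\omega}$.
- (b) Let $w=z^*$, or let $z$ be real and $w\in[z,1]$. If $\chi\ge192$, $|w|\ge12/\chi$ and $\chi>1536M\operatorname{Re}w$, then $\mathbb E\|x_t\|^2$ grows exponentially.

*Proof.* Apply $\ell$ to all vectors and keep their names. With $e_{t,m}=\lambda x_t-h_{t,m}$ and $a=1-\eta z$, we have $|a|<1$ and
$$x_{t+1}=ax_t+\eta\bar\xi_t,\qquad h_{t+1,m}=h_{t,m}+\alpha(e_{t,m}+\xi_{t,m}).$$
Let $N_t=\mathbb E|\bar\xi_t|^2$ and $V_t=\frac1M\sum_m\mathbb E|e_{t,m}-\bar e_t|^2$. Given the past, the compression errors are independent and centered. Therefore
$$\mathbb E|x_{t+1}|^2\ge\eta^2N_t,\qquad N_t\ge\frac\omega{3M}\big(V_t+\mathbb E|\bar e_t|^2\big),\qquad V_{t+1}=(1-\alpha)^2V_t+\alpha^2(M-1)N_t. \tag{11}$$
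As $\bar e_0=\lambda\ne0$, all $N_t$ are positive, and so is $V_1$. Also
$$V_{t+1}\ge\big((1-\alpha)^2+\alpha^2\omega/6\big)V_t.$$
The factor is at least $\omega/(\omega+6)\ge e^{-6/\omega}$, which proves (a). It exceeds one when $\alpha\ge12/\omega$, which proves (b) in that case.

Now let $\alpha<12/\omega$. The hypotheses of (b) give $\alpha\le\eta|w|$ and $\alpha\le|\lambda|\eta/4$. By linearity,
$$\bar e_t=\mathbb E\bar e_t+\sum_{s<t}k_{t-1-s}\bar\xi_s,\qquad k_j=\lambda\eta a^j-\alpha-\alpha\sum_{l<j}k_l .$$
The generating function of $(k_j)$ is analytic in the unit disc and equals
$$k(\zeta)=\frac1{1-\zeta+\alpha\zeta}\Big(\frac{\lambda\eta(1-\zeta)}{1-a\zeta}-\alpha\Big).$$
Take $\zeta=1-\eta w$. For either choice of $w$, the number $J=1-a\zeta$ is real and satisfies
$$0<J\le2\eta\operatorname{Re}w,\qquad J\le1-|\zeta|^2 .$$
The first term in the bracket has modulus $|\lambda|\eta^2|w|/J\ge|\lambda|\eta/2\ge2\alpha$. Moreover $|1-\zeta+\alpha\zeta|\le2\eta|w|$. Hence $|k(\zeta)|\ge|\lambda|\eta/(4J)$. By the Cauchy–Schwarz inequality,
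$$\frac\omega{3M}\sum_j|k_j|^2\ge\frac\omega{3M}(1-|\zeta|^2)|k(\zeta)|^2\ge\frac\omega{3M}\cdot\frac{|\lambda|^2\eta}{32\operatorname{Re}w}\ge\frac\chi{1536M\operatorname{Re}w}>1 .$$
Choose $j_0$ and $\varrho>1$ such that $\frac\omega{3M}\sum_{j<j_0}|k_j|^2\varrho^{-j-1}\ge1$. Orthogonality of martingale differences and (11) give
$$N_t\ge\frac\omega{3M}\sum_{j<t}|k_j|^2N_{t-1-j}.$$
By induction, $N_t\ge\varrho^t\min_{s<j_0}\varrho^{-s}N_s$. The first inequality in (11) completes the proof. $\square$

### D.2 An epoch that rotates

**Lemma 6.** Let $\gamma$ be as in Assumption 1, $\tau=\gamma Ln\ge4$ and $0<\varphi\le1/30$. There are Hermitian $2\times2$ matrices $A_0,\dots,A_{n-1}$ with $\mu I\preceq A_i\preceq LI$ such that, for $v=(1,1)^\top/\sqrt2$,
$$v^*(I-\gamma A_0)\cdots(I-\gamma A_{n-1})=\lambda v^*,\qquad\lambda=|\lambda|e^{-\mathrm i\varphi},$$
where $1/4\le|\lambda|<1$ and $1-|\lambda|\le1/K+16\pi\varphi/\tau$.

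*Proof.* After a unitary change of basis, it suffices to find any unit vector $v$ with this property. Note that $n\ge4$ and $\kappa=\tau K\ge8$. Put
$$\vartheta=\frac\varphi n,\qquad\vartheta'=\frac{2\pi-\varphi}n,\qquad U=\operatorname{diag}(e^{\mathrm i\vartheta},e^{-\mathrm i\vartheta'}).$$
Then $U^n=e^{\mathrm i\varphi}I$.

Choose a unit vector $v$ with $|v_1|^2\sin\vartheta=|v_2|^2\sin\vartheta'$. Then $v^*Uv=1-\delta$ is real, and
$$0<\delta=|v_1|^2\sin\vartheta\,\Big(\tan\frac\vartheta2+\tan\frac{\vartheta'}2\Big)\le\vartheta(\vartheta+\vartheta')=\frac{2\pi\varphi}{n^2}.$$
Let $s=8\delta/(\gamma L)$. We have $ns\le16\pi\varphi/\tau\le1/2$, and hence $s\le\gamma L/4$.

The vector $q=v-(1-s)Uv$ satisfies
$$q^*v=s+(1-s)\delta\ge s,\qquad\|q\|^2=s^2+2(1-s)\delta.$$
Thus $H=qq^*/(q^*v)$ is positive semidefinite, with
$$\|H\|\le s+2\delta/s\le\gamma L/2,\qquad(I-H)v=(1-s)Uv .$$
Define $A_i$ by $I-\gamma A_i=(1-\gamma\mu)U^i(I-H)U^{-i}$. Then $\mu I\preceq A_i\preceq(\mu+L/2)I\preceq LI$, and
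$$(I-\gamma A_{n-1})\cdots(I-\gamma A_0)v=(1-\gamma\mu)^n(1-s)^ne^{\mathrm i\varphi}v .$$
Take adjoints. The bounds on $|\lambda|$ follow from $|\lambda|\ge(1-1/K)(1-ns)$. $\square$

### D.3 Proof of Theorem 4

**The isotropic problem.** Take $f_{m,j}(x)=\frac\mu2\|x\|^2$, and let $\ell(x)=x^{(1)}$ be the first coordinate. For both compressors and every order, (10) holds with $\lambda=(1-\gamma\mu)^n\ge1/2$. Here $z\le1/K$.

If $\chi\ge2000\,G_{\rm RR}$, then $w=\max\{1/K,\,12/\chi\}$ satisfies the hypotheses of Lemma 5(b). This proves claim 1 for FedCRR-VR. It also proves claim 1 for fixed orders when $\tau=\gamma Ln<4$, since then $G_{\rm SO}\ge G_{\rm RR}/\sqrt5$.

**The rotating problem.** Let $\tau\ge4$ and $\chi\ge10^4G_{\rm SO}$. Identify the first four coordinates with $\mathbb C^2$, and apply Lemma 6 with $\varphi=24/\chi$. On these coordinates, the loss that a client visits at position $i$ is $\frac12x^*A_{n-1-i}x$. On the remaining coordinates it is $\frac\mu2\|\cdot\|^2$.

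With $\ell(x)=v^*x$, the first two conditions of (10) hold. The third is immediate for the Bernoulli compressor. The error of Rand-$k$ has covariance
$$\frac\omega{d-1}\Big(d\operatorname{diag}\big((x^{(l)})^2\big)-xx^\top\Big).$$
Since $d\ge4$, this gives
$$\mathbb E|\ell(\mathcal C(x)-x)|^2=\frac\omega{d-1}\Big(\frac d2\sum_{l\le4}(x^{(l)})^2-|\ell(x)|^2\Big)\ge\frac\omega3|\ell(x)|^2 .$$

Take $w=z^*$. Then $|w|\ge\sin\varphi\ge12/\chi$ and
$$\operatorname{Re}w\le(1-|\lambda|)+(1-\cos\varphi)\le\frac1K+\frac{16\pi\varphi}\tau+\frac{\varphi^2}2.$$
Using $S\le5\tau/4$, we obtain
$$\frac{M\operatorname{Re}w}\chi\le\frac M{K\chi}+\frac{480\pi M}{S\chi^2}+\frac{288M}{\chi^3}\le10^{-4}+480\pi\cdot10^{-8}+288\cdot10^{-12}<\frac1{1536}.$$
Lemma 5(b) now proves claim 1.

**The rate.** If $\chi\ge10^4G$, claim 2 follows from claim 1. Otherwise use the isotropic problem. Since $\mathbb Ex_t=(1-\eta z)^tx_0$,
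$$\mathbb E\|x_t\|^2\ge(1-\eta/K)^{2t}\ge e^{-4\eta t/K},\qquad\eta\le\min\{1,\,10^4G/\omega\}. \tag{12}$$
Together with Lemma 5(a), this bounds the limit inferior from below by
$$\exp\Big(-\min\Big\{\frac6\omega,\ \frac4K,\ \frac{4\cdot10^4G}{\omega K}\Big\}\Big),$$
which implies claim 2.

**All permutations at once.** The isotropic problem does not depend on the order. For the rotating problem, take a direct sum with one four-dimensional block for each of the $(n!)^M$ tuples of permutations. Start every block at $v$. Whichever tuple is drawn, the argument above applies to its block. $\square$

### D.4 Proof of Corollary 3

On half of the clients, let every loss be $\frac\mu2\|x\|^2+x^{(2)}$. On the other half, let every loss be $\frac\mu2\|x\|^2+\frac{L-\mu}2(x^{(2)})^2-x^{(2)}$. Then $x_*=0$. Start at the first basis vector with zero shifts.

Put $\Sigma_\mu=\sum_{i<n}(1-\gamma\mu)^i$ and $\Sigma_L=\sum_{i<n}(1-\gamma L)^i$. The mean of the second coordinate follows a contracting affine recursion. Its limit has modulus
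$$\frac{\Sigma_\mu-\Sigma_L}{\mu\Sigma_\mu+L\Sigma_L}\ge\frac{\gamma(L-\mu)}{2Ln}\ge\frac\gamma{4n}.$$
The accuracy requirement therefore forces $\gamma\le4n\sqrt\varepsilon$, that is, $K\ge1/(4\mu n^2\sqrt\varepsilon)$. For small $\varepsilon$, this gives $K\ge2$ and $G_{\rm RR}=\sqrt M$.

The first coordinate satisfies (10) exactly as in the isotropic problem. Bounded error thus requires $\omega\eta<10^4\sqrt M$, and (12) holds. Hence $T\ge\frac K{4\eta}\log\frac1\varepsilon$, which is the stated bound. $\square$
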